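\documentclass[10pt]{article}
\usepackage[noadjust]{cite}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\pa}{pa}

\title{The attainable confidence of e-prediction\\
  in finite causal models with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note determines how confidently a result of an intervention
  can be excluded on the basis of $N$ IID observations.
  The causal graph is known but arbitrary, and its observed variables are finite.
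  Hidden variables are allowed, and neither identifiability nor positivity is assumed.
  The best valid e-value against a label is of order $N^\kappa$,
  and a single e-predictor attains this order at every distribution the graph allows.
  The main result expresses $\kappa$ as a fractional covering number
  on an open dense set of the distributions with any given support.
  On that set $\kappa$ is either $0$ or at least $1$,
  and it is $0$ or $1$ if the label is a single variable.
  Over all distributions, $\kappa$ is an integer if there are no hidden confounders,
  is a multiple of $1/2$ if no two hidden confounders share a child,
  and can be any nonnegative rational number in general.
\end{abstract}

\section{Introduction}

If a label $y$ has not occurred in $N$ IID observations,
a conformal e-predictor can attach the e-value $N+1$ to it,
and the IID assumption alone does not allow a higher order of growth
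(see \cite{Vovk:ALT} for comparisons of conformal predictors with general IID ones).
Vovk and Wang \cite{VW} attain the same order
when the label is produced by an intervention $X:=x$
and there is an observed confounder $Z$.
Their example of a label that one wants to exclude is the death of a patient.
They leave open the extension to other causal graphs
and the optimality of their results \cite[Sect.~4]{VW}.

We ask how large a valid e-value against $y$ can be in an arbitrary causal graph.
The answer need not be of order $N$.
On the left of Figure~\ref{fig:graphs},
suppose that the patient dies only if three safeguards $Y_1,Y_2,Y_3$ all fail,
and that none of them ever fails under the treatment $x$.
The graph implies no conditional independence between the observed variables,
the back-door formula applies, and the method of \cite{VW} gives e-values of order $N$.
But the best order is $N^{3/2}$.
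On the right, there is a distribution of the data
which implies that a certain label is impossible,
and yet the best order is only $N^{1/2}$.

\begin{figure}
  \begin{center}
    \begin{tikzpicture}[hid/.style={draw,circle,dashed,inner sep=1pt}]
      \node (Z) at (0.7,1.5) {$Z$};
      \node (X) at (2.5,1.5) {$X$};
      \node (Y1) at (0,0) {$Y_1$};
      \node (Y2) at (1.6,0) {$Y_2$};
      \node (Y3) at (3.2,0) {$Y_3$};
      \node[hid] (U1) at (0,-1.4) {$U_1$};
      \node[hid] (U2) at (1.6,-1.4) {$U_2$};
      \node[hid] (U3) at (3.2,-1.4) {$U_3$};
      \draw[->] (Z) edge (X);
      \foreach \t in {Y1,Y2,Y3} {\draw[->] (Z) edge (\t); \draw[->] (X) edge (\t);}
      \draw[->] (U1) edge (Y1); \draw[->] (U1) edge (Y2);
      \draw[->] (U2) edge (Y1); \draw[->] (U2) edge (Y3);
      \draw[->] (U3) edge (Y2); \draw[->] (U3) edge (Y3);
      \node (Zb) at (6,0.5) {$Z$};
      \node (Xb) at (7.6,0.5) {$X$};
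      \node (Yb) at (9.2,0.5) {$Y$};
      \node[hid] (U) at (8.4,-0.8) {$U$};
      \draw[->] (Zb) edge (Xb); \draw[->] (Xb) edge (Yb);
      \draw[->] (U) edge (Xb); \draw[->] (U) edge (Yb);
    \end{tikzpicture}
  \end{center}
  \caption{Two causal graphs with hidden confounders (dashed)}
  \label{fig:graphs}
\end{figure}

Throughout, the graph is known, the observed variables are finite, and the data is IID.
In Sect.~\ref{sec:predictor} we define a valid e-predictor for any such graph
and prove a finite-sample property of optimality for it.
In Sect.~\ref{sec:exponent} we show that the best e-value is of order $N^\kappa$
for a rational $\kappa$, and we state the main result, Theorem~\ref{thm:main}.
It says that, at a typical distribution with a given support,
$\kappa$ is a fractional covering number.
Consequently, if the label is a single variable,
then typically it either has positive probability in some model compatible with the data
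or can be excluded at the full conformal rate, however complicated the confounding.
Sections~\ref{sec:disjoint} and~\ref{sec:overlap} drop the restriction to typical distributions.

Finite-sample causal prediction has mostly been studied one graph at a time;
see, e.g., \cite{Lee} for instrumental variables.
The sequel \cite{VW2} to \cite{VW} gives confidence intervals
under the back-door and front-door criteria.
The prediction sets derived there exclude a label
only at error probabilities of order at least $N^{-1/2}$ \cite[Sect.~7]{VW2}.
For general graphs, sharp bounds on causal effects can be computed \cite{Balke,Zhang,Duarte}.
Our question is how fast the upper bound can grow
near a distribution at which it vanishes.
Confidence beyond $1/N$ from independent components is classical in reliability theory \cite{Buehler}.
Fractional covers govern Finner's inequality \cite{Finner},
which was applied to networks of independent sources in \cite{Renou},
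and related counting problems \cite{Friedgut}.
Those results account for the exponent $3/2$ above.
Theorem~\ref{thm:main} shows that fractional covers give the exact answer, at typical distributions,
for every graph, intervention, and support.

We write $[n]$ for $\{1,\dots,n\}$.

\section{Arbitrary causal graphs}
\label{sec:predictor}

Fix a directed acyclic graph whose vertices are observed variables $V_1,\dots,V_d$,
listed in a causal order, and hidden variables $U_1,\dots,U_m$ without parents,
which we call \emph{sources}.
Each $V_i$ takes finitely many values, at least two.
Let $\mathbf{V}$ be the set of values of $V:=(V_1,\dots,V_d)$, and let $K:=|\mathbf{V}|$.
The observed parents of $V_i$ are indexed by $\pa(i)$,
and its hidden parents by a nonempty set $H_i\subseteq[m]$.
A source with more than one child is a hidden confounder.

A \emph{model} $M$ consists of distributions $w_1,\dots,w_m$ of the sources,
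which are independent and have arbitrary domains, and mechanisms
\[
  V_i=f_i(V_{\pa(i)},U_{H_i}),\qquad i\in[d].
\]
The private noise of $V_i$ can be made part of any source in $H_i$.
Let $P_M$ be the distribution of $V$, and let $\mathcal{P}$ be the set of all $P_M$.
We say that $M$ is \emph{compatible} with $P$ if $P_M=P$.

The intervention $X:=x$ replaces the mechanisms of a set $X$ of observed variables by constants.
The \emph{label} $Y$ is a known function of $V$ with values in a finite set $\mathbf{Y}$;
it may be one of the $V_i$, or it may record a joint event.
Fix a value $y$ that $Y$ takes at some $v\in\mathbf{V}$ agreeing with $x$,
and let $p_y(M)$ be the probability of $Y=y$ after the intervention.

A model will matter only through the pair $(P_M,p_y(M))$.
This pair is an average, over the value of $U_j$, of points in a $K$-dimensional affine space.
By Carath\'eodory's theorem, applied to each source in turn (as in \cite{Rosset}),
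every such pair is produced by a model whose sources take values in $[K+1]$.
We call these models \emph{reduced}.
They form finitely many products of simplices, one for each choice of $f=(f_1,\dots,f_d)$,
and on each product $P_M$ and $p_y(M)$ are polynomials in $w=(w_1,\dots,w_m)$.
Therefore, all maxima over $M$ below are attained.

An estimator $F\in[0,\infty]$ computed from $N$ observations, perhaps with randomization,
is \emph{valid} if
\begin{equation}\label{eq:valid}
  \E\frac{p_y(M)}{F}\le1
\end{equation}
whenever $M$ is a model and the observations are IID from $P_M$ (with $0/0:=0$).
This is the property in \cite[Lemma~1]{VW}.
By the argument of \cite[Corollary~2]{VW},
valid estimators $F_y$, $y\in\mathbf{Y}$, and a probability measure $Q$ on $\mathbf{Y}$
give a valid e-predictor: the e-value $Q(\{y\})/F_y$,
evaluated at an independent label produced by the intervention, has mean at most $1$.
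Conversely, the reciprocal of the e-value that any valid e-predictor attaches to $y$
satisfies \eqref{eq:valid}.
So nothing is lost by studying valid estimators, and we want them to be small.

Let $\hat P$ be the empirical distribution of the observations,
and let $\KL$ be Kullback--Leibler divergence.
For $\eta\in(0,1)$, set
\begin{equation}\label{eq:F}
  F^\eta_y
  :=
  (1-\eta)^{1-K}
  \max_M\,
  p_y(M)\exp\bigl(-\eta N\KL(\hat P\,\|\,P_M)\bigr).
\end{equation}
This is positive, since some model has $p_y(M)>0$ and a positive $P_M$.
The exponential is the relative likelihood of $M$ raised to the power $\eta$.
Discounting each model by an e-value against it is the idea of Gr\"unwald's e-posterior \cite{Grunwald}.

\begin{lemma}\label{lem:valid}
  The estimator $F^\eta_y$ is valid for all $N$ and $\eta\in(0,1)$.
\end{lemma}

\begin{proof}
  Agrawal \cite{Agrawal} shows that
  $\E\exp(\eta N\KL(\hat P\,\|\,P))\le(1-\eta)^{1-K}$
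  for an IID sample of size $N$ from any distribution $P$ on $K$ points.
  It remains to bound the maximum in \eqref{eq:F} below by its term for the true model.
\end{proof}

The next theorem compares \eqref{eq:F} with an arbitrary valid competitor,
which may have been designed for the true distribution.

\begin{theorem}\label{thm:finite}
  Let $\epsilon\in(0,1)$, $\eta:=\epsilon/K$, and $N\ge2K^2n/\epsilon^3$.
  Let $F'$ be any valid estimator for sample size $n$.
  If $F^\eta_y$ and $F'$ are computed from independent IID samples of sizes $N$ and $n$
  from the same distribution on $\mathbf{V}$, then, for all $t\ge1$,
  \[
    \P\left(F^\eta_y\ge tF'\right)\le\frac1t+4\epsilon.
  \]
\end{theorem}

All theorems are proved in Appendix~\ref{app:proofs}.
The term $1/t$ reflects the competitor's freedom to gamble:
a valid estimator stays valid if it is divided by $t$ with probability $1/t$
and replaced by $\infty$ otherwise.
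The factor in the sample size does not depend on the distribution,
and it depends on the graph only through $K$.

\section{The confidence exponent}
\label{sec:exponent}

Fix $P\in\mathcal{P}$.
Following Donoho and Liu \cite{Donoho}, consider the modulus
\begin{equation}\label{eq:omega}
  \omega(s):=\max\{p_y(M):h(P_M,P)\le s\},
  \qquad
  h(P',P):=\sum_{v\in\mathbf{V}}\left(\sqrt{P'(v)}-\sqrt{P(v)}\right)^2.
\end{equation}
By compactness, $\omega(s)\downarrow\omega(0)$ as $s\downarrow0$.
The number $\omega(0)$ is the sharp upper bound on $p_y$ given $P$,
and it is $p_y$ itself when the effect is identified at $P$.

For a family $\mathcal{H}$ of nonempty subsets of $[m]$,
its \emph{fractional covering number} (or fractional transversal number) is
\begin{equation}\label{eq:cover}
  \tau^*(\mathcal{H})
  :=
  \min\Biggl\{
    \sum_{j=1}^m t_j:
    t\in[0,\infty)^m,\;
    \sum_{j\in I}t_j\ge1\text{ for all }I\in\mathcal{H}
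  \Biggr\}.
\end{equation}
It is $0$ if $\mathcal{H}$ is empty and at least $1$ otherwise.

\begin{lemma}\label{lem:ceiling}
  Let $D\subseteq[d]$ index variables outside $X$,
  and suppose that $X=x$ and $V_D=v_D$ together imply $Y=y$.
  Then $\omega(2ds)\ge s^{\tau^*(\{H_i:i\in D\})}$ for all $s\in(0,1)$.
\end{lemma}

\begin{proof}
  Take a model compatible with $P$ and an optimal $t$ in \eqref{eq:cover}.
  Add to each source $U_j$ an independent flag, raised with probability $s^{t_j}$.
  For $i\in D$, make $V_i$ equal to $v_i$ when all flags in $H_i$ are raised,
  and leave the mechanisms unchanged otherwise.
  The observation changes with probability at most $ds$, and so $h\le2ds$.
  With probability $s^{\sum_jt_j}$ all flags are raised,
  and then the intervention produces $y$.
\end{proof}

The lemma always applies with $D$ indexing all variables outside $X$,
so $\omega(s)>0$ for $s>0$.
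By the Tarski--Seidenberg theorem applied to reduced models, $\omega$ is semialgebraic.
A positive semialgebraic function of $s>0$ is asymptotic at $0$
to a multiple of a rational power of $s$ (see, e.g., \cite{Dries}).
Hence
\begin{equation}\label{eq:kappa}
  \omega(s)\sim cs^\kappa
  \quad\text{as }s\downarrow0
\end{equation}
for some $c>0$ and a rational $\kappa=\kappa(P)\in[0,d]$.
We call $\kappa$ the \emph{confidence exponent}.
It vanishes if and only if $\omega(0)>0$.

\begin{theorem}\label{thm:rate}
  Let the observations be IID from $P\in\mathcal{P}$, and let $N\to\infty$.
  \begin{itemize}
  \item[(a)] For each fixed $\eta\in(0,1)$, $N^\kappa F^\eta_y$ is bounded in probability.
  \item[(b)] For each sequence $F'_N$ of valid estimators,
    $N^{-\kappa}/F'_N$ is bounded in probability.
  \item[(c)] If $\eta\to0$ and $\eta N\to\infty$, then $F^\eta_y\to\omega(0)$ in probability.
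  \end{itemize}
\end{theorem}

Thus the best e-value against $y$ is of order $N^\kappa$.
Part (c), together with Lemma~\ref{lem:valid},
gives a valid and consistent estimator for every identified effect.
The same exponent governs ordinary prediction sets (Sect.~\ref{subsec:sets}).

We now compute $\kappa$.
An \emph{explanation} of $y$ is a pair $(M,r)$,
where $M$ is a reduced model compatible with $P$,
and $r=(r_1,\dots,r_m)$ is a list of values of the sources
for which the mechanisms of $M$ produce $Y=y$ under the intervention.
The values $r_j$ are allowed to have probability zero in $M$.
A set $I\subseteq[m]$ is \emph{visible} for $(M,r)$ if the following experiment
gives, with positive probability, an observation outside the support of $P$:
set $U_j:=r_j$ for $j\in I$, generate the other sources as in $M$, and do not intervene on $X$.
The empty set is never visible.
Let $\mathcal{H}(M,r)$ be the family of visible sets, and put
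\begin{equation}\label{eq:tau}
  \tau(P):=\min_{(M,r)}\tau^*(\mathcal{H}(M,r)),
\end{equation}
the minimum being over all explanations of $y$
(the proof of the next theorem shows that they exist).

The idea behind \eqref{eq:tau} is that an adversary gives $r_j$ the probability $N^{-t_j}$.
The constraints in \eqref{eq:cover} keep new kinds of observations out of the sample,
while $y$ acquires probability $N^{-\sum_jt_j}$.
However, the adversary also disturbs the frequencies of the familiar observations,
and this is detectable when some $t_j<1/2$.
The substance of the next theorem is that the disturbance can typically be cancelled.

For $S\subseteq\mathbf{V}$, let $\mathcal{P}_S$ be the set of all $P\in\mathcal{P}$
whose support is exactly $S$.

\begin{theorem}\label{thm:main}
  We have $\kappa(P)\ge\tau(P)$ for all $P\in\mathcal{P}$.
  Each $\mathcal{P}_S$ has a relatively open and dense subset,
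  not depending on the intervention or the label, on which
  \[
    \kappa(P)=\tau(P).
  \]
\end{theorem}

We call the elements of these subsets \emph{typical}.

\begin{corollary}\label{cor:gap}
  If $P$ is typical, then $\kappa(P)=0$ or $\kappa(P)\ge1$.
  If, in addition, $Y$ is one of the observed variables outside $X$,
  then $\kappa(P)\in\{0,1\}$.
\end{corollary}

\begin{proof}
  No fractional covering number lies in $(0,1)$.
  When $Y=V_i$, Lemma~\ref{lem:ceiling} with $D=\{i\}$ gives $\kappa\le1$.
\end{proof}

\begin{remark}
  A positive exponent requires zeros in $P$,
  since $p_y\ge P(X=x,Y=y)$.
  The zeros idealize events that are too rare to occur in the sample.
  Parts (a) and (b) of Theorem~\ref{thm:rate} remain true
  when the sample comes from positive distributions $P_N$ with $h(P_N,P)=o(1/N)$,
  because the total variation distance between the two samples then tends to $0$.
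  Theorem~\ref{thm:finite} needs no such idealization.
\end{remark}

\section{No overlap between sources}
\label{sec:disjoint}

In this section each $H_i$ is a singleton,
so that no two hidden confounders share a child.
Then $\kappa$ has a simple formula at every $P\in\mathcal{P}$.

As in \cite{Balke}, we may identify the value of $U_j$ with a \emph{response} $r_j$,
which specifies each child of $U_j$ as a function of its observed parents.
Define the \emph{cost} $c_j(r_j)$ to be
\begin{itemize}
\item $0$ if $r_j$ has positive probability in some model compatible with $P$;
\item $1$ if setting $U_j:=r_j$ in a model compatible with $P$ gives,
  with positive probability, an observation outside the support of $P$;
\item $1/2$ otherwise.
\end{itemize}
We will see that the second condition does not depend on the compatible model
and excludes the first.

\begin{theorem}\label{thm:disjoint}
  Let each $H_i$ be a singleton and $P\in\mathcal{P}$. Then
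  \begin{equation}\label{eq:half}
    \kappa(P)=\min_r\sum_{j=1}^mc_j(r_j),
  \end{equation}
  where $r$ ranges over the lists of responses producing $Y=y$ under the intervention.
  If, moreover, there are no hidden confounders, then
  \begin{equation}\label{eq:integer}
    \kappa(P)
    =
    \min_v
    \left|\left\{i:V_i\notin X,\;P(v_{\pa(i)})>0,\;P(v_i,v_{\pa(i)})=0\right\}\right|,
  \end{equation}
  where $v$ ranges over the elements of $\mathbf{V}$ that agree with $x$ and have label $y$.
\end{theorem}

The right-hand side of \eqref{eq:integer} counts the mechanisms
that would have to do something new in a familiar situation.
This resembles the counting of surprises in the qualitative calculus of \cite{Goldszmidt}.
In Sect.~\ref{subsec:add-one} we deduce
that the estimator of \cite{VW} has the optimal order at every distribution.

The cost $1/2$ belongs to responses that can be ruled out only by comparing frequencies.
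Consider the right-hand graph in Figure~\ref{fig:graphs}
with binary $Z$ and $X$, $\mathbf{Y}=\{0,1,2\}$, $x=1$, and $y=2$.
Define $P$ by letting $Z$ and $U$ be fair bits, $X:=1_{\{Z=U\}}$, and $Y:=XU$.
In every compatible model,
\[
  p_y\le1-P(X=1,Y=0\mid Z=0)-P(X=1,Y=1\mid Z=1)=0,
\]
and so $\kappa>0$.
Now take a patient who never accepts the treatment, has label $0$ without it,
and would have label $2$ with it.
This response produces no new observations, so its cost is $1/2$.
Therefore, $\kappa=1/2$.

\section{Overlapping sources}
\label{sec:overlap}

Once sources may overlap, there are no restrictions on the value of the exponent
beyond those found in Sect.~\ref{sec:exponent}.

\begin{theorem}\label{thm:spectrum}
  Let the graph, the intervention, and the label (a function of the observed variables) vary.
  \begin{itemize}
  \item[(a)] The exponents of typical distributions are exactly $0$
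    and the rational numbers in $[1,\infty)$.
    All of them occur for effects identified by the back-door formula,
    with $P(X=x,Z=z)>0$ for all values $z$ of the adjustment variable.
  \item[(b)] The exponents of arbitrary distributions are exactly
    the nonnegative rational numbers.
  \end{itemize}
\end{theorem}

By (a), an identification formula can miss a power of $N$.
By (b), a label may be impossible in every compatible model
while the evidence against it grows as an arbitrarily small power of $N$.
The left-hand graph in Figure~\ref{fig:graphs} is the case $3/2$ of (a),
and Sect.~\ref{subsec:triangle} gives a closed-form estimator for it.

\section{Conclusion}

For finite observed variables and IID data,
we have found the order of the best valid e-value in any known causal graph
and one e-predictor that attains it.
Exponents above $1$ come from the independence of the sources,
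and they are only as credible as that assumption.

Computing \eqref{eq:F} is a nonconvex optimization problem,
and we make no claim that it can be solved quickly.
For which graphs are there estimators of the optimal order
as simple as those in Appendix~\ref{app:conformal}?

The minimum in \eqref{eq:tau} is over the models compatible with $P$.
We do not know whether, for typical $P$, it is determined by the support of $P$.
Neither do we know the best dependence on $K$ in Theorem~\ref{thm:finite}.

Finally, if treatments can be chosen adaptively,
the experimenter can influence which sets are visible.
It would be interesting to find the strategies that maximize the exponent.

\appendix
\section{Connections with conformal prediction}
\label{app:conformal}

We use the standard inequalities
\[
  \TV^2\le h\le2\TV,\qquad h\le\KL\le\chi^2,\qquad h(P'^N,P^N)\le Nh(P',P),
\]
where $\TV$ is total variation distance and $\chi^2(P',P):=\sum_v(P'(v)-P(v))^2/P(v)$.
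The empirical distribution of $N$ observations from $P$
satisfies $\E\chi^2(\hat P,P)\le K/N$.

\subsection{Prediction sets}
\label{subsec:sets}

A deterministic conformal predictor cannot exclude any label
at significance levels below $1/(N+1)$.
In causal prediction this threshold becomes $N^{-\kappa}$, up to a constant factor.
Indeed, by Markov's inequality the set $\{y:F^\eta_y>\epsilon/|\mathbf{Y}|\}$
has probability of error at most $\epsilon$.
By Theorem~\ref{thm:rate}(a), it excludes $y$ with high probability
once $\epsilon$ is a large multiple of $N^{-\kappa}$.

Conversely, let a set predictor have probability of error at most $\epsilon$ in all models
and exclude $y$ with probability at least $1/2$ under $P$.
A model attaining $\omega(1/(16N))$ gives a sample within total variation $1/4$ of $P^N$.
In that model $y$ is excluded with probability at least $1/4$,
and so $\epsilon\ge\omega(1/(16N))/4$, which is of order $N^{-\kappa}$.

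\subsection{No hidden confounders}
\label{subsec:add-one}

Write $\#(\cdot)$ for the number of observations with the indicated values.
When there are no hidden confounders, the estimator of \cite{VW} extends to
\begin{equation}\label{eq:add-one}
  \sum_v\prod_{i:V_i\notin X}\frac{\#(v_i,v_{\pa(i)})+1}{\#(v_{\pa(i)})+1},
\end{equation}
with $v$ ranging as in \eqref{eq:integer}.
Their proof of validity extends as well.
If $k$ is binomial with parameters $n$ and $\theta$, then
\begin{equation}\label{eq:binomial}
  \E\,\theta\frac{n+1}{k+1}\le1,
  \qquad
  \E\,\theta^2\frac{(n+1)(n+2)}{(k+1)(k+2)}\le1,
\end{equation}
since the terms of these expectations are binomial probabilities for $n+1$ and $n+2$ trials.
Apply the first inequality for $i=d,\dots,1$ (skipping $X$),
conditionally on all observed values of $V_1,\dots,V_{i-1}$.
It shows that the term $F_v$ of \eqref{eq:add-one} satisfies $\E(p_v/F_v)\le1$,
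where $p_v$ is the probability of $v$ after the intervention.
Validity follows by taking expectations in the Cauchy--Schwarz inequality
\begin{equation}\label{eq:sum}
  \frac{(\sum_vp_v)^2}{\sum_vF_v}\le\sum_v\frac{p_v^2}{F_v}.
\end{equation}

Almost surely, a factor in \eqref{eq:add-one} is of order $1/N$ if $i$ is counted in \eqref{eq:integer}
and has a positive limit otherwise.
Hence \eqref{eq:add-one} is of the optimal order $N^{-\kappa}$ at every $P\in\mathcal{P}$.

\subsection{Three safeguards}
\label{subsec:triangle}

In the left-hand graph of Figure~\ref{fig:graphs},
let $q_{iz}$ be the probability that $Y_i=1$ when $X=x$ and $Z=z$.
For events $E_1,E_2,E_3$ determined by the three pairs of three independent variables,
Finner's inequality \cite{Finner} gives
$\P(E_1\cap E_2\cap E_3)\le\prod_i\P(E_i)^{1/2}$.
So the probability of $Y_1=Y_2=Y_3=1$ after the intervention
is at most $\sum_zP(z)\prod_iq_{iz}^{1/2}$.
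It follows that
\[
  \sum_z\frac{\#(z)+1}{N+1}
  \prod_{i=1}^3\hat q_{iz}^{1/2},
  \qquad\text{where}\quad
  \hat q_{iz}:=\frac{\#(x,z,Y_i=1)+2}{\#(x,z)+2},
\]
is valid.
Indeed, $(k+2)/(n+2)\ge(k+1)/(n+1)$,
so \eqref{eq:binomial} gives $\E(q_{iz}/\hat q_{iz})^2\le1$
conditionally on all observed values of $X$ and $Z$.
H\"older's inequality bounds the conditional mean of $\prod_i(q_{iz}/\hat q_{iz})^{1/2}$ by $1$,
and we conclude using \eqref{eq:binomial} and \eqref{eq:sum}.
If all $P(x,z)>0$ and no safeguard fails under $x$,
this estimator is of order $N^{-3/2}$.

\section{Some proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
  Let $P$ be the common distribution of the observations.
  Condition on the large sample, with empirical distribution $\hat P$,
  and let $M$ attain the maximum in \eqref{eq:F}.
  Then $\ell:=\ln(\hat P/P_M)$ is finite on the support of $\hat P$.

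  Suppose first that the small sample is drawn from $\hat P$ instead of $P$,
  and let $A$ be its empirical distribution.
  Put $b:=K/\epsilon\ge2$ and $\lambda:=\epsilon/(2b)$.
  The event $G:=\{n\chi^2(A,\hat P)\le b\}$ has probability at least $1-\epsilon$.
  On $G$ we have $A\le(b+2)\hat P$, because a nonzero $A(v)$ is at least $1/n$ and
  \[
    \frac bn\ge\frac{(A(v)-\hat P(v))^2}{\hat P(v)}
    \ge A(v)\left(\frac{A(v)}{\hat P(v)}-2\right).
  \]
  Since $\lambda(b+2)\le1$, the vector $B:=(\hat P-\lambda A)/(1-\lambda)$
  is a probability distribution. It satisfies
  \[
    \sum_vB(v)\ell(v)
    =\KL(B\,\|\,P_M)-\KL(B\,\|\,\hat P)
    \ge-\chi^2(B,\hat P)
    =-\frac{\lambda^2}{(1-\lambda)^2}\chi^2(A,\hat P).
  \]
  As $\hat P=\lambda A+(1-\lambda)B$, $n/\lambda\le\eta N$, and $\lambda\le1/2$, we obtain on $G$
  \[
    n\sum_vA(v)\ell(v)
    \le\frac n\lambda\KL(\hat P\,\|\,P_M)+\frac{\lambda b}{1-\lambda}
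    \le\eta N\KL(\hat P\,\|\,P_M)+\epsilon.
  \]
  The left-hand side is $\ln(\hat P^n/P_M^n)$ evaluated at the small sample.
  Both $e^\epsilon$ and $(1-\eta)^{1-K}$ are at most $1/(1-\epsilon)$.
  Therefore, on $G$,
  \[
    F^\eta_y\le(1-\epsilon)^{-2}\,p_y(M)\,\frac{P_M^n}{\hat P^n}.
  \]
  The validity of $F'$ in the model $M$ now gives
  $\E(1_GF^\eta_y/F')\le(1-\epsilon)^{-2}$.
  So the probability $q$ of $G\cap\{F^\eta_y\ge tF'\}$ satisfies $(1-\epsilon)^2q\le1/t$,
  whence $q\le1/t+2\epsilon$.
  The complement of $G$ adds at most $\epsilon$.

  Drawing the small sample from $P$ changes the probability,
  averaged over the large sample,
  by at most $\E\TV(\hat P^n,P^n)\le\sqrt{nK/N}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
  Let $\Delta:=Nh(\hat P,P)$, so that $\E\Delta\le K$.
  For any model $M$ put $u:=N\KL(\hat P\,\|\,P_M)$.
  The triangle inequality for $\sqrt h$ gives
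  \begin{equation}\label{eq:triangle}
    Nh(P_M,P)\le2u+2\Delta.
  \end{equation}
  By \eqref{eq:kappa} and $\omega\le1$, we have $\omega(s)\le Cs^\kappa$ for all $s>0$.
  Hence
  \[
    N^\kappa F^\eta_y\le C(1-\eta)^{1-K}\sup_{u\ge0}(2u+2\Delta)^\kappa e^{-\eta u},
  \]
  and the right-hand side is a finite nondecreasing function of $\Delta$. This proves (a).

  For (b), fix $\gamma\in(0,1)$ and let $M$ attain $\omega(\gamma^2/N)$.
  Then $\TV(P_M^N,P^N)\le\gamma$.
  In the model $M$, Markov's inequality bounds the probability of $F'_N\le\gamma p_y(M)$ by $\gamma$.
  Under $P$, therefore, $\P(F'_N\le\gamma\omega(\gamma^2/N))\le2\gamma$,
  and we apply \eqref{eq:kappa}.

  For (c), the factor $(1-\eta)^{1-K}$ tends to $1$.
  For a model attaining $\omega(0)$ we have $\E u\le K$,
  so its term in \eqref{eq:F} tends to $\omega(0)$ in probability.
  For fixed $s>0$, the terms with $h(P_M,P)\le s$ are at most $\omega(s)$.
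  By \eqref{eq:triangle}, all other terms are at most $\exp(-\eta Ns/2+\eta\Delta)$,
  which tends to $0$ in probability. Let $s\downarrow0$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses two facts from \cite[Chap.~9]{BCR}.
First, a semialgebraic set has a finite partition
into smooth ($C^\infty$) semialgebraic submanifolds, called strata,
such that the relative closure of each stratum
is its union with some strata of lower dimension.
Second, the critical values of a smooth semialgebraic map between such manifolds
form a semialgebraic set of dimension lower than that of the target.
The closure of this set is then nowhere dense in the target.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  All models in this proof are reduced. Let $S$ be the support of $P$.

  \emph{Step 1: $\kappa\ge\tau$.}
  Let $s_n\downarrow0$, and let $M_n$ attain $\omega(s_n)$.
  Passing to a subsequence, we may assume that the $M_n$ have the same mechanisms $f$
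  and that their source distributions $w^n$ converge to some $w$.
  The model $M:=(f,w)$ is compatible with $P$.
  The number $p_y(M_n)$ is a sum of at most $(K+1)^m$ products,
  so we may also assume that one list $r$ producing $y$ satisfies
  \[
    (K+1)^{-m}\omega(s_n)\le\prod_jw^n_j(r_j)\le\omega(s_n)
  \]
  for all $n$. In particular, $(M,r)$ is an explanation.
  The numbers $\ln w^n_j(r_j)/\ln s_n$ are nonnegative, and their sum over $j$ tends to $\kappa$.
  Along a further subsequence they converge to $t_j\ge0$ with $\sum_jt_j=\kappa$.

  Let $I$ be visible for $(M,r)$.
  There are values $u_j$, $j\notin I$, with $w_j(u_j)>0$
  which, together with $r_I$, produce an observation $v\notin S$. Then
  \[
    s_n\ge h(P_{M_n},P)\ge P_{M_n}(v)
    \ge\prod_{j\in I}w^n_j(r_j)\prod_{j\notin I}w^n_j(u_j).
  \]
  The last product has a positive limit, so $\sum_{j\in I}t_j\ge1$.
  Thus $t$ is feasible in \eqref{eq:cover}, and $\kappa\ge\tau^*(\mathcal{H}(M,r))\ge\tau(P)$.

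  \emph{Step 2: typical distributions.}
  The set $\mathcal{P}_S$ is semialgebraic. Stratify it,
  and call a stratum maximal if it is not contained in the closure of another one.
  Maximal strata are open in $\mathcal{P}_S$, and their union is dense.

  Define a \emph{cell} to be the set of models with given mechanisms
  and given supports of $w_1,\dots,w_m$.
  There are finitely many cells.
  Each is a product of relatively open simplices,
  and the support of $P_M$ is constant on it.
  Let $\Phi$ be a cell for which this support is $S$, and let $\Sigma$ be a maximal stratum.
  The models in $\Phi$ with $P_M\in\Sigma$ form an open subset of $\Phi$,
  and $M\mapsto P_M$ is a smooth semialgebraic map from this subset to $\Sigma$.
  Remove from $\Sigma$ the closure of its set of critical values.
  Do this for all $\Phi$ and $\Sigma$,
  and call the remaining points of the maximal strata typical.
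  They form an open dense subset of $\mathcal{P}_S$,
  defined without reference to $x$ or $y$.

  \emph{Step 3: cancelling the disturbance.}
  Let $P\in\Sigma$ be typical, let $(M,r)$ be any explanation, $M=(f,w)$,
  and let $\Phi$ be the cell of $M$.
  Let $\Pi$ be the orthogonal projection of $\mathbb{R}^K$
  onto the tangent space of $\Sigma$ at $P$.
  Since $\Sigma$ is open in $\mathcal{P}_S$,
  the map $\Pi$ is injective on a neighbourhood of $P$ in $\mathcal{P}_S$.

  For $w'\in\Phi$ and $e\in\mathbb{R}^m$,
  let $\Psi(w',e)$ be the distribution of $V$ under the mechanisms $f$
  and the source distributions
  \begin{equation}\label{eq:mix}
    (1-e_j)w'_j+e_j\delta_{r_j},\qquad j\in[m].
  \end{equation}
  This is a polynomial in $(w',e)$, so it makes sense for negative $e_j$ as well.
  Because $P$ is not a critical value,
  the derivative of $w'\mapsto\Pi\Psi(w',0)$ at $w$ is onto the tangent space.
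  The implicit function theorem gives a smooth map $e\mapsto w(e)\in\Phi$, defined near $0$,
  such that $w(0)=w$ and
  \[
    \Pi P_e=\Pi P,
    \qquad\text{where } P_e:=\Psi(w(e),e).
  \]
  (If $\Sigma$ is a point, take $w(e):=w$.)

  Fix a sufficiently small $c\in(0,1)$. We claim that, for $e\in[0,c]^m$,
  \begin{equation}\label{eq:vanish}
    P_e=P
    \quad\text{whenever $\{j:e_j>0\}$ contains no visible set.}
  \end{equation}
  Expanding \eqref{eq:mix} represents $P_e$ as a mixture, over $I\subseteq\{j:e_j>0\}$,
  of the distributions obtained by setting $U_I:=r_I$
  and generating the other sources from $w(e)$.
  None of these $I$ is visible, and $w(e)$ has the same supports as $w$.
  So all the components are concentrated on $S$.
  The component $I=\emptyset$ has positive weight and support $S$.
  Thus $P_e\in\mathcal{P}_S$.
  It is close to $P$ and has the same projection, which proves \eqref{eq:vanish}.

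  \emph{Step 4: $\kappa\le\tau$.}
  Put $g(e):=P_e-P$, and let $e^I$ be $e$ with the coordinates outside $I$ replaced by $0$.
  By inclusion--exclusion,
  \[
    g(e)=\sum_{J\subseteq[m]}g_J(e),
    \qquad
    g_J(e):=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g(e^I).
  \]
  For nonempty $J$, the difference $g_J(e)$ is the integral
  of the mixed derivative of $g$ in the coordinates $J$ over $\prod_{j\in J}[0,e_j]$.
  Hence $\|g_J(e)\|_1\le C\prod_{j\in J}e_j$ on $[0,c]^m$.
  By \eqref{eq:vanish}, $g_J=0$ unless $J$ contains a visible set.

  Let $t$ attain $\tau^*(\mathcal{H}(M,r))$, and set $e_j:=cs^{t_j}$ for $s\in(0,1)$.
  If $J$ contains a visible set, then $\prod_{j\in J}e_j\le s$.
  Therefore, $h(P_e,P)\le\|g(e)\|_1\le2^mCs$.
  In the model defining $P_e$, the sources equal $r$ with probability at least $\prod_je_j$. So
  \[
    \omega(2^mCs)\ge c^ms^{\tau^*(\mathcal{H}(M,r))},
  \]
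  and $\kappa\le\tau^*(\mathcal{H}(M,r))$. Minimize over $(M,r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
  A model is now a list $w$ of distributions of responses.
  We use the factorization of Tian and Pearl \cite{Tian}, taking care of zeros.
  Write $H_i=\{j(i)\}$.
  A response $r_j$ \emph{fits} a prefix $u=(v_1,\dots,v_i)$
  if it maps $v_{\pa(l)}$ to $v_l$ for all $l\le i$ with $j(l)=j$.
  Let $\rho_j(u)$ be the $w_j$-probability of fitting $u$, and put $\rho(u):=\rho_{j(i)}(u)$.
  Then $P_w(u)=\prod_j\rho_j(u)$,
  and only the factor with $j=j(i)$ changes when $v_i$ is appended.
  Consequently, if $P_w(v_1,\dots,v_{i-1})>0$,
  \begin{equation}\label{eq:factor}
    \rho(u)=\prod_{l\le i:\,j(l)=j(i)}P_w(v_l\mid v_1,\dots,v_{l-1}).
  \end{equation}

  Call $u$ \emph{reachable} if $P(v_1,\dots,v_{i-1})>0$,
  and \emph{new} if, in addition, $P(u)=0$.
  Every observation outside the support $S$ of $P$ has a new prefix.
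  For reachable $u$, let $q(u)$ be the right-hand side of \eqref{eq:factor}
  with $P$ in place of $P_w$; it vanishes exactly when $u$ is new.
  We have
  \begin{equation}\label{eq:fibre}
    P_w=P
    \iff
    \rho(u)=q(u)\text{ for all reachable }u.
  \end{equation}
  The direct implication is \eqref{eq:factor}.
  For the converse, all prefixes of any $v\in S$ are reachable,
  so $P_w(v)=\prod_j\rho_j(v)=\prod_lP(v_l\mid v_1,\dots,v_{l-1})=P(v)$.
  Each equation in \eqref{eq:fibre} is linear in a single $w_j$.
  The compatible models thus form a product of polytopes $W_1\times\dots\times W_m$.

  In a compatible model, a new prefix $u$ of length $i$
  has $\rho_{j(i)}(u)=0$ and $\rho_j(u)>0$ for $j\ne j(i)$.
  So $r_j$ satisfies the condition for cost $1$ if and only if
  it fits a new prefix ending in a child of $U_j$.
  This does not depend on the model, and it forces $w_j(r_j)=0$ on $W_j$.

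  Suppose $h(P_w,P)\le s$, where $s$ is small.
  Then $\TV(P_w,P)\le\sqrt s$ and $P_w(\mathbf{V}\setminus S)\le s$.
  By \eqref{eq:factor}, $\rho(u)-q(u)=O(\sqrt s)$ for reachable $u$,
  and $\rho(u)=O(s)$ for new $u$.
  By Hoffman's theorem \cite{Hoffman}, the distance from a point to a nonempty polyhedron
  is at most a constant times the largest violation of its defining constraints.
  So $w_j$ is within $O(\sqrt s)$ of $W_j$.
  It follows that $w_j(r_j)=O(s^{c_j(r_j)})$ for each of the three values of the cost.
  Summing $\prod_jw_j(r_j)$ over the lists $r$ producing $y$ gives ``$\ge$'' in \eqref{eq:half}.

  Now fix $r$ producing $y$.
  If $c_j(r_j)=0$, choose $w_j\in W_j$ with $w_j(r_j)>0$.
  Otherwise, let $w_j$ be a mixture of a fixed element of $W_j$ and $\delta_{r_j}$,
  the latter with weight $s^{c_j(r_j)}$.
  Then $P_w-P=O(\sqrt s)$, and $\rho(u)\le s$ for all new $u$,
  so that $P_w(\mathbf{V}\setminus S)=O(s)$.
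  Hence $h(P_w,P)=O(s)$, while $p_y$ is at least a constant times $s^{\sum_jc_j(r_j)}$.
  This proves \eqref{eq:half}.

  Finally, suppose that each source has one child.
  A response for $V_i$ has cost $1$ exactly when it maps
  some $v_{\pa(i)}$ of positive probability to a $v_i$ with $P(v_i,v_{\pa(i)})=0$.
  Every other response has cost $0$.
  Indeed, it has positive probability in the compatible model
  that chooses the values at different $v_{\pa(i)}$ independently,
  from $P(\cdot\mid v_{\pa(i)})$ where this is defined and uniformly elsewhere.
  Minimizing \eqref{eq:half} first over the lists $r$
  producing a given $v$ under the intervention gives \eqref{eq:integer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
  The restrictions follow from \eqref{eq:kappa} and Corollary~\ref{cor:gap},
  and the exponent $0$ occurs at all positive distributions.
  It remains to give examples.

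  (a) Let $a\ge b\ge1$ be integers.
  Take binary variables $Z$ and $X$, each with its own source, and an arrow $Z\to X$.
  Let both be parents of binary variables $Y_1,\dots,Y_a$.
  Arrange $a$ further sources in a circle,
  and let the set $H_i$ of hidden parents of $Y_i$
  consist of the $b$ consecutive sources starting from the $i$th.
  The family of these sets has fractional covering number $a/b$:
  the weights $1/b$ are feasible, and adding up the constraints gives the lower bound.
  Let $y$ be the event $Y_1=\dots=Y_a=1$.
  Its probability after the intervention is given by adjustment for $Z$.

  Let $P\in\mathcal{P}$ be any distribution under which all values of $(X,Z)$ are possible
  and $X=x$ implies $Y_1=\dots=Y_a=0$.
  These are conditions on the support only, so some typical $P$ satisfy them.
  Lemma~\ref{lem:ceiling} gives $\kappa\le a/b$.
  Consider any explanation $(M,r)$, and let $z$ be the value of $Z$ produced by $r$.
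  If we set $U_{H_i}:=r_{H_i}$, then with probability $P(x,z)>0$
  we observe $X=x$, $Z=z$, and hence $Y_i=1$.
  So every $H_i$ is visible, and Theorem~\ref{thm:main} gives $\kappa\ge a/b$.

  (b) For positive integers $a$ and $k$ we construct an example with $\kappa=a/(2k)$.
  There are sources $U_j$, $j\in[k]$, and $U'_i$, $i\in[a]$,
  and the following observed variables:
  \begin{itemize}
  \item bits $Z$ and $X$ with an arrow $Z\to X$,
    and a \emph{question} $T\in\{0\}\cup([a]\times[k])$,
    each of the three having its own additional source;
  \item bits $A_j$ with parents $Z,U_j$,
    bits $B_i$ with parents $Z,U'_i$,
    and bits $B'_i$ with parents $X,U'_i$;
  \item a \emph{reply} $R\in\{\bot\}\cup\{0,1\}\cup\{0,1\}^2$,
    whose parents are $T$ and all $U_j$ and $U'_i$.
  \end{itemize}
  The intervention is $X:=1$, and $y$ is the event that $B_i\ne B'_i$ for all $i$.
  The \emph{correct answer} to question $(i,j)$ is $(A_j,B_i)$.
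  The correct answer to question $0$ is $Z\oplus A_1\oplus\dots\oplus A_k$,
  where $\oplus$ is addition modulo $2$.

  In any model, write $A_j(\cdot)$, $B_i(\cdot)$, and $B'_i(\cdot)$
  for the values of these variables as functions of their observed parent, and put
  \[
    \xi_j:=A_j(0)\oplus A_j(1),\qquad\zeta_i:=B_i(0)\oplus B_i(1).
  \]
  These $k+a$ bits are independent.
  Let $\beta_j:=2\P(\xi_j=0)-1$ and $\theta_i:=\P(\zeta_i=1)$.
  The correct answer is the same for both values of $Z$
  exactly when $\xi_j=\zeta_i=0$ (for question $(i,j)$)
  or $\xi_1\oplus\dots\oplus\xi_k=1$ (for question $0$).
  The probabilities of these events are
  \begin{equation}\label{eq:same}
    \frac{(1+\beta_j)(1-\theta_i)}2
    \qquad\text{and}\qquad
    \frac{1-\beta_1\cdots\beta_k}2.
  \end{equation}

  For $\theta\in[0,1/4]$, define a model $M_\theta$ as follows.
  The variables $Z$ and $T$ are uniform, $X=Z$, and $B'_i(\cdot)=B_i(\cdot)$.
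  The bits $A_j(0)$ and $B_i(0)$ are fair and independent of the $\xi_j$ and $\zeta_i$.
  We take $\theta_i:=\theta$ and $\beta_j:=\theta/(1-\theta)$.
  The reply is the correct answer if this is the same for both values of $Z$,
  and is $\bot$ otherwise.
  Let $P:=P_{M_0}$.

  In $M_\theta$, given $(Z,T)$, the bits $A_j$ and $B_i$ are jointly uniform
  and independent of the event $R=\bot$.
  The first probability in \eqref{eq:same} is exactly $1/2$,
  and the second is $1/2-O(\theta^k)$.
  Hence $h(P_{M_\theta},P)=O(\theta^{2k})$.
  After the intervention, $y$ occurs when $Z=0$ and all $\zeta_i=1$,
  so $p_y(M_\theta)=\theta^a/2$.
  This shows that $\kappa\le a/(2k)$.

  Now let $M$ be any model with $\TV(P_M,P)\le\delta$, where $\delta$ is small.
  The sources $U_j$ and $U'_i$ are independent of $(Z,X,T)$,
  and the reply to a given question is a function of these sources alone.
  This reply differs from $\bot$ with probability $1/2+O(\delta)$.
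  For each of the two values of $Z$,
  it is neither $\bot$ nor the correct answer with probability $O(\delta)$.
  So it is correct for both values with probability at least $1/2-O(\delta)$,
  and all the probabilities in \eqref{eq:same} are at least that large.
  Since $(1-\theta_i)(1+\theta_i)\le1$, this implies
  \[
    \beta_j\ge\theta_i-C\delta\quad\text{for all }i,j,
    \qquad
    \beta_1\cdots\beta_k\le C\delta
  \]
  for a constant $C$.
  Therefore, $\theta_i\le C\delta+(C\delta)^{1/k}$.
  Conditioning on $Z=X=1$ shows that $\P(B_i(1)\ne B'_i(1))=O(\delta)$.
  For $y$ to occur after the intervention,
  each $i$ must have $\zeta_i=1$ or $B_i(1)\ne B'_i(1)$,
  and these $a$ events are independent.
  Hence $p_y(M)=O(\delta^{a/k})$.
  Taking $\delta:=\sqrt s$ gives $\omega(s)=O(s^{a/(2k)})$, and so $\kappa\ge a/(2k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agrawal}
R.~Agrawal.
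Finite-sample concentration of the multinomial in relative entropy.
\emph{IEEE Transactions on Information Theory}, 66:6297--6302, 2020.

\bibitem{Balke}
A.~Balke and J.~Pearl.
Bounds on treatment effects from studies with imperfect compliance.
\emph{Journal of the American Statistical Association}, 92:1171--1176, 1997.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{Buehler}
R.~J.~Buehler.
Confidence intervals for the product of two binomial parameters.
\emph{Journal of the American Statistical Association}, 52:482--493, 1957.

\bibitem{Donoho}
D.~L.~Donoho and R.~C.~Liu.
Geometrizing rates of convergence, II.
\emph{Annals of Statistics}, 19:633--667, 1991.

\bibitem{Dries}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{Duarte}
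G.~Duarte, N.~Finkelstein, D.~Knox, J.~Mummolo, and I.~Shpitser.
An automated approach to causal inference in discrete settings.
\emph{Journal of the American Statistical Association}, 119:1778--1793, 2024.

\bibitem{Finner}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem{Friedgut}
E.~Friedgut and J.~Kahn.
On the number of copies of one hypergraph in another.
\emph{Israel Journal of Mathematics}, 105:251--256, 1998.

\bibitem{Goldszmidt}
M.~Goldszmidt and J.~Pearl.
Qualitative probabilities for default reasoning, belief revision, and causal modeling.
\emph{Artificial Intelligence}, 84:57--112, 1996.

\bibitem{Grunwald}
P.~Gr\"unwald.
The e-posterior.
\emph{Philosophical Transactions of the Royal Society A}, 381:20220146, 2023.

\bibitem{Hoffman}
A.~J.~Hoffman.
On approximate solutions of systems of linear inequalities.
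\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{Lee}
Y.~Lee, E.~Dobriban, and E.~Tchetgen Tchetgen.
Distribution-free predictive inference with instrumental variables.
arXiv:2610.35605, 2026.

\bibitem{Renou}
M.-O.~Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin, and N.~Brunner.
Limits on correlations in networks for quantum and no-signaling resources.
\emph{Physical Review Letters}, 123:070403, 2019.

\bibitem{Rosset}
D.~Rosset, N.~Gisin, and E.~Wolfe.
Universal bound on the cardinality of local hidden variables in networks.
\emph{Quantum Information and Computation}, 18:910--926, 2018.

\bibitem{Tian}
J.~Tian and J.~Pearl.
A general identification condition for causal effects.
In \emph{Proceedings of AAAI}, pages 567--573, 2002.

\bibitem{Vovk:ALT}
V.~Vovk.
Universality of conformal prediction under the assumption of randomness.
arXiv:2502.19254, 2025.

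\bibitem{VW}
V.~Vovk and R.~Wang.
Conformal e-prediction in the presence of confounding.
arXiv:2603.11134, March 2026.

\bibitem{VW2}
V.~Vovk and R.~Wang.
Confidence intervals for causal effects in sequential decision making.
arXiv:2605.25687, 2026.

\bibitem{Zhang}
J.~Zhang, J.~Tian, and E.~Bareinboim.
Partial counterfactual identification from observational and experimental data.
In \emph{Proceedings of ICML}, 2022.

\end{thebibliography}
\end{document}
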